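\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hel}{\mathsf{H}}

\title{The minimax rate for testing the uniformity of a random geometric graph depends on the arithmetic of its radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a random geometric graph on the $m$-dimensional torus, $n$ latent points are drawn from a density $f$ and are joined when their $L_\infty$ distance is at most $r$. Yuan recently asked how to test $f=1$ from the adjacency matrix, and gave a test that is consistent against fixed alternatives. We ask how small an $L^2$ departure from uniformity can be detected, for densities that are bounded below and H\"older of order $s>1/2$. On the circle, for every radius $C(\log n)/n\le r\le 1/4$, we prove that the answer is, up to constant factors,
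\[
n^{-\frac{2s}{4s+1}}+\sup_{p/q}\min\Big\{q^{-s},\ \big(n^3\sqrt q\,|r-p/q|^2\big)^{-\frac{2s}{4s+1}}\Big\}.
\]
The first term is the rate with observed positions. The second is the cost of observing only the graph, and it is set by the rational approximations of $r$. A polynomial-time test that does not use $r$ attains this rate. In dimension $m\ge2$ the same formula, with $4s+m$ in the first term, holds for each fixed $r\le1/4$. For a fixed radius, the graph therefore loses a power of $n$ along a subsequence exactly when $r$ is rational or has irrationality exponent greater than $2s+3m/4$. On the circle this happens for almost every radius when $s<5/8$.
\end{abstract}

\section{Introduction}

Many networks are shaped by a geometry that is not recorded in the data. The random geometric graph (RGG) is the basic model for them. Each node receives a latent position, and two nodes are linked when their positions are close \cite{DC23,HRP08}. The positions are usually taken to be uniform, although nonuniform models describe some networks better \cite{PBGKL23}.

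Yuan \cite{Y25} proposed to check this assumption by a hypothesis test that uses only the adjacency matrix. His statistic combines the counts of paths of length at most three. When $r\to0$ and $nr^m\to\infty$, it is asymptotically normal under the null hypothesis, and its power tends to one against each fixed continuous nonuniform density. This leaves open which departures from uniformity can be detected in a graph of a given size, and how much is lost because the positions are hidden.

With observed positions the answer is classical. For densities of smoothness $s$, the smallest detectable $L^2$ distance has order $n^{-2s/(4s+m)}$ \cite{I87,APS18}. Tests that build an RGG from observed positions are studied in \cite{ENS20}. With hidden positions, much of the literature concerns two other tasks, namely distinguishing an RGG from an Erd\H{o}s--R\'enyi graph \cite{BDER16,BB24,DMSWX26} and reconstructing positions or distances \cite{ACPV21,DMM20,DDHM21}. To our knowledge, the minimax rate for testing uniformity from the graph has not been published for any irrational radius.

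We determine this rate for H\"older densities of order $s>1/2$ that are bounded below. On the circle we obtain matching upper and lower bounds, with no logarithmic gap, uniformly over all radii from $C(\log n)/n$ to $1/4$. In higher dimensions we obtain matching bounds for every fixed radius $r\le1/4$. The rate is not monotone in $r$. If $r$ is within $1/n$ of a fraction $p/q$, then perturbations of period $1/q$ are seen with an effective sample size of only $n^3|r-p/q|^2$. In the settings just described, this turns out to be the only loss. For example, moving the radius from $1/5$ to $1/5+1/n$ on the circle takes the separation rate from a constant to the rate with observed positions.

The closest earlier results concern rational and irrational radii in other problems. Building on Bonato and Janssen \cite{BJ11}, Angel and Spinka \cite{AS21} showed that an infinite geometric graph on a dense subset of the circle determines the distances when the radius is irrational, and fails to do so when it is rational. Adamaszek, Adams and Motta \cite{AAM17} found a similar dichotomy for the greedy walk on a uniform sample. Our theorems give a sharp finite-sample form of this dichotomy for the testing problem. Continued fractions also govern periodic boxcar deconvolution, as shown by Johnstone and Raimondo \cite{JR04}. There the small divisors amplify a given white noise. Here the noise that they amplify comes from the discreteness of the graph and has the much smaller size $n^{-3/2}$. Most of the work in both bounds goes into identifying that scale.

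Section 2 defines the model and the separation rate. Section 3 states the results, describes the test and gives examples. Section 4 contains the proofs.

\medskip\noindent
{\bf Notation:} Let $\T=\R/\Z$, and let $\|x\|_\T$ be the distance from $x$ to the nearest integer. Functions and sets on $\T$ are identified with their periodic lifts to $\R$. The letters $c,C$ denote positive constants that may change from line to line and, unless we say otherwise, depend only on the parameters $m,s,L,b,\alpha$ of Section 2. We write $a_n=\Theta(b_n)$ if $c\le a_n/b_n\le C$ for large $n$. For a random vector $Z$ we put $\Sigma(Z)=\E[ZZ^T]$, and $\|\cdot\|_F$ is the Frobenius norm. Finally $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that total variation is at most $\Hel$, and that $\Hel^2$ is jointly convex, subadditive over products and at most $\min(2,\chi^2)$.

\section{Model and hypotheses}

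We use the model of \cite{Y25}. Let $d(x,y)=\max_{k\le m}\|x_k-y_k\|_\T$ on $\T^m$.

\begin{Definition}
Let $X_1,\dots,X_n$ be independent with density $f$ on $\T^m$. The graph $\mathcal G_{n,m}(r,f)$ has adjacency matrix $A_{ij}=I[d(X_i,X_j)\le r]$ for $i\ne j$, with $A_{ii}=0$. Its law is denoted by $\P_f$.
\end{Definition}

Fix $s>1/2$, $L>0$, $b\in(0,1)$ and $\alpha\in(0,1)$ throughout. Let $k$ be the largest integer less than $s$. We write $\|h\|_{C^s}\le L$ if the partial derivatives of $h$ of order at most $k$ are bounded by $L$, and those of order $k$ are $(s-k)$-H\"older with constant $L$. Put
\[
\mathcal F_m=\Big\{f:\ \int_{\T^m} f=1,\ \ f\ge b,\ \ \|f-1\|_{C^s}\le L\Big\}.
\]
From $A$ alone we wish to test
\begin{equation}\label{hyp}
H_0: f=1,\hskip 1.5cm H_1(\epsilon): f\in\mathcal F_m,\ \ \|f-1\|_2\ge\epsilon .
\end{equation}
The risk of a possibly randomized test is its Type I error plus the supremum of its Type II errors over $H_1(\epsilon)$. An empty supremum is zero.

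\begin{Definition}
The separation rate $\epsilon_{n,m}(r)$ is the infimum of those $\epsilon>0$ for which some test of (\ref{hyp}) has risk at most $\alpha$.
\end{Definition}

Tests in this definition may use $r$, so our lower bounds hold whether or not $r$ is known. Note that $\epsilon_{n,m}(r)\le L$.

\section{The minimax rate and an optimal uniformity test}

\subsection{Main results}

We start with the obstruction in its simplest form. The same mechanism underlies the isomorphisms in \cite{BJ11,AS21}.

\begin{Proposition}\label{prop}
Let $r=p/q<1/2$ and $f(x)=\prod_{k\le m}f_k(x_k)$, where each $f_k$ is a positive density of period $1/q$. Then $\P_f=\P_1$ for every $n$.
\end{Proposition}

The following quantity measures how much of this obstruction remains at a general radius:
\begin{equation}\label{kappa}
\kappa_n(r)=\sup_{p\in\Z,\ q\ge1}\ \min\Big\{q^{-s},\ \big(n^3\sqrt q\,|r-p/q|^2\big)^{-\frac{2s}{4s+1}}\Big\}.
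\end{equation}
Here $q$ is an integer, and the second entry is infinite if $r=p/q$. Reducing a fraction can only increase its term. Put
\[
\rho_{n,m}(r)=\max\big\{n^{-\frac{2s}{4s+m}},\ \kappa_n(r)\big\}.
\]

\begin{Theorem}\label{lower}
Let $m\ge1$ and $s>1/2$. There are constants $c,n_0$ such that $\epsilon_{n,m}(r)\ge c\rho_{n,m}(r)$ for all $n\ge n_0$ and all $1/n<r\le1/4$.
\end{Theorem}

\begin{Theorem}\label{circle}
Let $m=1$ and $s>1/2$. There are constants $C,n_0$ such that, for all $n\ge n_0$ and all $C(\log n)/n\le r\le1/4$, Algorithm 1 has risk at most $\alpha$ against $H_1(C\rho_{n,1}(r))$. The algorithm runs in polynomial time and does not use $r$. Hence, uniformly over these radii,
\[
\epsilon_{n,1}(r)=\Theta\big(\rho_{n,1}(r)\big).
\]
\end{Theorem}

\begin{Theorem}\label{torus}
Let $m\ge2$ and $s>1/2$, and fix $r\in(0,1/4]$. Then $\epsilon_{n,m}(r)=\Theta(\rho_{n,m}(r))$, with constants that may depend on $r$.
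\end{Theorem}

The test behind Theorem \ref{torus} uses $r$, and we make no claim about its running time. When $m\ge2$ and $r\to0$ we prove only the lower bound. Both tests use $s,L,b$, and we have not tuned their constants for practical use.

The irrationality exponent $\mu(r)\in[2,\infty]$ of an irrational $r$ is the supremum of those $\lambda$ for which $|r-p/q|<q^{-\lambda}$ has infinitely many solutions. It equals $2$ for almost every $r$.

\begin{Corollary}\label{cor}
Let $m\ge1$ and $s>1/2$, and fix $r\in(0,1/4]$. Then $\epsilon_{n,m}(r)\to0$ if and only if $r$ is irrational. In that case
\[
\liminf_{n\to\infty}\frac{\log(1/\epsilon_{n,m}(r))}{\log n}=\min\Big\{\frac{2s}{4s+m},\ \frac{3s}{2s+2\mu(r)}\Big\}.
\]
If $\mu(r)=2$, the lower limit is a limit. If $\mu(r)<2s+3m/4$, then $\epsilon_{n,m}(r)=\Theta(n^{-2s/(4s+m)})$, with constants depending on $r$.
\end{Corollary}

\subsection{The proposed test}\label{test}

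Let $m=1$. By Lemma \ref{order} below, the graph gives us the cyclic order of the $2n$ points $X_i$ and $X_i+r$, up to reflection and after random tie-breaking. The test uses only this order.

Given a set of nodes, called a \emph{track}, a \emph{walk} on it is a sequence $x_0,x_1,\dots$ in $\R$ in which $x_t$ is the first track point to the left or to the right of $x_{t-1}+r$, according to a fair coin. The coin nearly removes the drift of the greedy walk of \cite{AAM17}, so that $x_t$ imitates $x_0+tr$.

Let $\nu=n/20$, and take $14$ disjoint groups of nodes with independent Poisson$(\nu)$ sizes. One group supplies \emph{knots} and one is a \emph{pilot track}. The other twelve form three \emph{kits}. Each kit consists of a start group, two tracks and a \emph{ruler}. For a ruler, let $\hat F(y)-\hat F(x)$ be $1/\nu$ times the number of its points in $(x,y]$.

Let $C_0,C_1,K_0,C_2$ be large integers, chosen in this order. For each power of two $K\in[K_0,n^{2/(4s+1)}]$ we do the following.
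\begin{enumerate}
\item Cut the circle at knots into $B=C_0K$ \emph{bins} $I_1,\dots,I_B$ whose numbers of knots differ by at most one.
\item Run a walk on the pilot track from a knot. Let $q\in[1,K]$ be the first time at which it is within $C_1$ bins of its start, and let $p$ be the number of turns it has then made, rounded to the nearest integer.
\item For each kit and each bin $I_l$, choose $J=2\lfloor\nu/(8B)\rfloor$ start points in $I_l$ at random and pair them at random. Put $\varepsilon_i=1$ for the right member of a pair and $\varepsilon_i=-1$ for the left member. From each start run a walk $x^i_0,\dots,x^i_{2q-1}$, using the first track for $q$ steps and the second track afterwards. Compute
\begin{equation}\label{UV}
U_l=\frac{B}{Jq}\sum_{i=1}^J\sum_{j=0}^{q-1}\varepsilon_i\big[\hat F(x^i_0)-\hat F(x^i_j)\big],\qquad
V_l=\frac1{Jq}\sum_{i=1}^J\sum_{j=0}^{q-1}\big[\hat F(x^i_{j+q}-p)-\hat F(x^i_j)\big].
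\end{equation}
\end{enumerate}
To interpret these statistics, put
\[
\beta=qr-p,\qquad \bar f(x)=\frac1q\sum_{j=0}^{q-1}f(x+jr).
\]
Then $U_l$ estimates a positive multiple of a local average of $f-\bar f$, and $V_l$ estimates $\beta$ times a local average of $\bar f$. The nearly periodic part $\bar f$ is thus measured through the small amount $\beta$ by which an orbit fails to close. Averaging along an orbit in this way is a standard device for circle maps \cite{H79}. Table \ref{alg} completes the test.

\begin{table}[h]
\centering
\begin{tabular}{p{0.92\textwidth}}
\hline
\textit{Input:} the adjacency matrix $A$.\\
1. For each $K$, let $\hat\beta=B^{-1}\sum_lV_l$, computed from the first kit. Call $K$ \emph{usable} if $|\hat\beta|\ge t_K:=n^{-3/2}q^{3/4}K^{s+1/4}$.\\
2. Take the largest usable $K$. From the second and third kits compute two copies $W,W'$ of the vector in $\R^{2B}$ with entries $U_l$ and $(V_l-B^{-1}\sum_kV_k)/\hat\beta$.\\
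3. Reject $H_0$ if $B^{-1}\langle W,W'\rangle\ge C_2K^{-2s}$. If no $K$ is usable, or if some step cannot be carried out, accept $H_0$.\\
\hline
\end{tabular}
\caption{Algorithm 1: the optimal uniformity test on the circle.}\label{alg}
\end{table}

\subsection{Examples}

\emph{Radii near a fraction.} Let $m=1$ and $r=1/5+\eta$ with $|\eta|\le1/n$. For large $n$, every fraction other than $1/5$ with denominator at most $n^{2/(4s+1)}$ is at distance at least $1/n$ from $r$. Theorem \ref{circle} therefore gives
\[
\epsilon_{n,1}(r)=\Theta\Big(\min\big\{1,\ (n^3\eta^2)^{-\frac{2s}{4s+1}}\big\}\Big).
\]

\emph{Typical radii.} For almost every fixed $r\le1/4$, the graph achieves the rate with observed positions if $m\ge2$, or if $m=1$ and $s>5/8$. If $m=1$ and $1/2<s<5/8$, the rate is the slower $n^{-3s/(2s+4)+o(1)}$.

\emph{Sparse graphs.} The radius $r=1/\lceil\log n\rceil$ satisfies the conditions of \cite{Y25} in every dimension, yet $\epsilon_{n,m}(r)\ge c(\log n)^{-s}$. This is compatible with the consistency proved there, which concerns a fixed $f$. At the radius $0.04=1/25$ used in the simulations of \cite{Y25}, no test can detect the density $1+\frac12\cos(50\pi x)$.

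\section{Proofs}

\subsection{Proofs of Proposition \ref{prop} and Theorem \ref{lower}}

\begin{proof}[Proof of Proposition \ref{prop}]
The map $F_k(x)=\int_0^xf_k$ is increasing and satisfies $F_k(x+r)=F_k(x)+r$. Applying $F_k$ in coordinate $k$, for each $k$, preserves the graph and makes the positions uniform.
\end{proof}

Near a fraction, a similar change of coordinates preserves the graph if some of the thresholds are moved slightly. The next lemma bounds the information that such a move creates.

Let $\mathcal C$ be an interval of length at most $2$. Let $\mathcal A,\mathcal B\subset\mathcal C$ be disjoint sets of \emph{marks}, fewer than $w$ in total ($w\ge1$), each at distance at least $1/(2w)$ from the ends of $\mathcal C$. The marks cut $\mathcal C$ into gaps, and we let $\gamma$ be the shortest gap length. For $h:\mathcal B\to\R$, let $\|h\|$ be the larger of its supremum norm and its Lipschitz constant, and put $\mathcal B_h=\{y+h(y):y\in\mathcal B\}$. Let $\mathcal X,\mathcal Y$ be independent unit-rate Poisson processes on $\mathcal C$. The \emph{record} consists of three interleaving patterns: that of $\mathcal A$ with $\mathcal X$, that of $\mathcal X$ with $\mathcal Y$, and that of $\mathcal Y$ with $\mathcal B_h$. Let $Q_h$ be its law.

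\begin{Lemma}\label{cell}
Suppose $\|h_\pm\|\le a\le1/(8w)$ and $\|h_++h_-\|\le a'$. Put $\iota=w^2a^2\min(1,a^2/\gamma^2)$. There are probability measures $\tilde Q_\pm=(1+e\pm o)Q_0$ such that, with norms taken in $L^2(Q_0)$,
\[
\Hel^2(Q_{h_\pm},\tilde Q_\pm)\le C\iota,\qquad \|o\|_2^2\le Cw^2a^2,\qquad \|e\|_2^2\le C(w^2a'^2+\iota).
\]
\end{Lemma}

\begin{proof}
Let $k=|\mathcal X|+|\mathcal Y|$. Let $\ell$ be the minimum of $1/(4w)$ and the distances between those pairs of marks that enclose both a point of $\mathcal X$ and a point of $\mathcal Y$. By the Mecke formula, a pair at distance $y$ satisfies $\E[k^2;\text{the pair encloses both}]\le y^2\E(k+2)^2$. Summing over pairs gives
\begin{equation}\label{kl}
\E(k/\ell)^2\le Cw^2 .
\end{equation}

Fix a configuration, and let $\omega$ be its record with undisplaced marks. Under the displacement $th$, the ordered positions $z_1<\dots<z_k$ that produce $\omega$ are described by bounds $\lambda_i(t)<z_i<\lambda_i'(t)$. Each bound is an end of $\mathcal C$, or a mark of $\mathcal A$ (if $z_i\in\mathcal X$), or a displaced mark of $\mathcal B$ (if $z_i\in\mathcal Y$). This region is nonempty if and only if $\lambda_i(t)<\lambda_j'(t)$ for all $i\le j$.

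These inequalities hold at $t=0$, and they persist while $|t|\,\|h\|<\ell$. Indeed, the displacement then keeps the marks of $\mathcal B$ in order and inside $\mathcal C$. If one bound comes from $\mathcal A$ and the other from $\mathcal B$, then $z_i,z_j$ are of different types and lie between the two marks, which are therefore at least $\ell$ apart.

The constraints are jointly linear in $(t,z)$. By convexity, the volume of the region at $t$ is at least $(1-|t|\,\|h\|/\ell)^k$ times its volume at $0$. The probability of $\omega$ is $e^{-2|\mathcal C|}$ times this volume, so
\begin{equation}\label{convex}
Q_{th}(\omega)\ge\big(1-k|t|\,\|h\|/\ell\big)Q_0(\omega).
\end{equation}
This is trivially true as well when $|t|\,\|h\|\ge\ell$.

For $\|h\|\le a$, (\ref{kl}) and (\ref{convex}) give $\sum_\omega(\sqrt{Q_0}-\sqrt{Q_h})_+^2\le Cw^2a^2$. The same argument applies starting from $\mathcal B_h$, whose marks are at least $1/(4w)$ from the ends, with the inverse displacement, whose norm is at most $2a$. Hence $\Hel^2(Q_h,Q_0)\le Cw^2a^2$. If $\gamma<4a$, this proves the lemma with $e=o=0$.

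Now let $\gamma\ge4a$, and take $\tilde Q_\pm=Q_{h_\pm}$. A displacement with $\|h\|\le a$ keeps all marks in order. It changes the gap lengths $g_i$ by amounts $\Delta_i$ that are linear in $h$, with $|\Delta_i|\le2a$ and $\sum\Delta_i=0$. The record is a fixed function of the sequences of point types in the successive gaps. For these finer data the likelihood ratio is $\Lambda=\prod_i(1+\Delta_i/g_i)^{N_i}$, where the counts $N_i$ are independent Poisson$(2g_i)$ under $h=0$. Put
\[
S=\sum_iN_i\Delta_i/g_i,\qquad \tau=2\sum_i\Delta_i^2/g_i\le 8wa^2/\gamma\le1 .
\]
Then $\E S=0$, $\E S^2=\E\Lambda S=\tau$ and $\E\Lambda^2=e^\tau$. Thus $\E(\Lambda-1-S)^2=e^\tau-1-\tau\le\tau^2\le64\iota$. Conditioning on the record yields
\[
Q_h/Q_0=1+S_h+R_h,\qquad \|R_h\|_2^2\le64\iota,
\]
where $S_h=\partial_t|_{t=0}Q_{th}/Q_0$ is linear in $h$. Using (\ref{convex}) with both signs of $t$ gives $|S_h|\le k\|h\|/\ell$, and so $\|S_h\|_2^2\le Cw^2\|h\|^2$ for every $h$. The lemma follows with
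\[
2e=S_{h_++h_-}+R_{h_+}+R_{h_-},\qquad 2o=S_{h_+-h_-}+R_{h_+}-R_{h_-}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $c_0$ be a small constant. The constants $C$ below do not depend on it.

The bound $cn^{-2s/(4s+m)}$ holds even with observed positions, by Ingster's argument \cite{I87}. Take $K=\lceil n^{2/(4s+m)}\rceil$, and put a smooth mean-zero bump of height $\theta=c_0K^{-s}$, with an independent random sign, in each of the $K^m$ cubes of side $1/K$. The resulting mixture has $1+\chi^2\le\exp(Cn^2\theta^4K^{-m})\le\exp(Cc_0^4)$.

It suffices to prove the bound $c\kappa_n(r)$ for $m=1$. Indeed, if $f$ depends only on $x_1$, then $A$ is the entrywise product of the circle graph of the first coordinates and an independent matrix whose law does not depend on $f$.

\emph{Step 1: the alternatives.} We may assume that $\kappa_n(r)>n^{-2s/(4s+1)}$. Choose a reduced fraction $p/q$ whose term $\kappa$ in (\ref{kappa}) exceeds both $\kappa_n(r)/2$ and $n^{-2s/(4s+1)}$. Then $\eta=r-p/q$ satisfies $|\eta|<1/n$. Hence $p\ge1$ and, for large $n$, $q\ge4$. Put
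\[
M=\lfloor\kappa^{-1/s}/q\rfloor\ge1,\qquad K=Mq\le n^{2/(4s+1)},\qquad \theta=c_0\kappa\le c_0K^{-s}.
\]
Since $n^3\sqrt q\,\eta^2\le\kappa^{-2-1/(2s)}$, we have
\begin{equation}\label{budget}
n^3\eta^2\theta^2\le c_0^2\sqrt{2M}.
\end{equation}
Fix a smooth $g\ne0$ supported in $(2/5,3/5)$. For $\sigma\in\{\pm1\}^M$ define
\[
G(x)=\frac\theta K\sum_{k\in\Z}\sigma_{k\bmod M}\,g(Kx-k),\qquad f_\sigma=1+G' .
\]
Then $G$ has period $1/q$ and $|G^{(i)}|\le C_i\theta K^{i-1}$. For small $c_0$ we have $f_\sigma\in\mathcal F_1$, and $\|f_\sigma-1\|_2=\theta\|g'\|_2$.

We will show that, for uniformly random $\sigma$, the law of the graph is within total variation $Cc_0+o(1)$ of its null law. This proves the theorem. We may use a Poisson process of intensity $2nf_\sigma$, since with probability $1-o(1)$ we can then keep $n$ of its nodes at random.

\emph{Step 2: a change of coordinates.} Call the arcs $[k/K,(k+1)/K)$ \emph{blocks}. Translation by $p/q$ permutes them in $M$ cycles of length $q$, and each cycle carries one sign. Divide each cycle into \emph{runs} of $3$, $4$ or $5$ successive blocks. On block number $j=0,1,\dots$ of a run, put
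\[
\Phi(x)=x+G(x-j\eta).
\]
As $K|\eta|\to0$, the map $\Phi$ is a diffeomorphism that is the identity outside the middle thirds of the blocks. The image of the Poisson process has intensity
\[
2nf_\sigma(x)/f_\sigma(x-j\eta)=2n\big(1+O(|\eta|\theta K)\big)
\]
at $\Phi(x)$. In the new coordinates, $u$ and $v$ are adjacent when $v\in[u,\phi(u)]$ or $u\in[v,\phi(v)]$, where $\phi(u)=\Phi(\Phi^{-1}(u)+r)$.

By the periodicity of $G$, we have $\phi(u)=u+r$ except in the middle third of the last block of each run. If that run has length $k$ and $y$ lies in the next block of the cycle, then
\[
\phi^{-1}(y)=y-r+h(y),\qquad h(y)=G(z-k\eta)-G(z),\quad\text{where } z+G(z)=y .
\]
Write $h_\pm$ for this function when the sign of the cycle is $\pm1$. Changing the sign changes $G$ to $-G$ on the block and moves $z$ by $O(\theta/K)$. Therefore
\[
|h_\pm|\le C|\eta|\theta,\qquad |h_\pm'|\le C|\eta|\theta K,\qquad |h_++h_-|\le C|\eta|\theta^2 .
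\]
When lengths are measured in units of $1/(2n)$, this gives $\|h_\pm\|\le a$ and $\|h_++h_-\|\le a'$, where
\[
a=Cn|\eta|\theta,\qquad a'=Ca(\theta+K/n).
\]
By (\ref{budget}), $M\le K\le n^{2/(4s+1)}$ and $s>1/2$, we have
\begin{equation}\label{small}
na^2\le Cc_0^2\sqrt M,\qquad na^3\le CM^{3/4}n^{-1/2}=o(1),\qquad na'^2\le Cc_0^2 .
\end{equation}
We now replace the image process by one of constant intensity $2n$. In $\Hel^2$ this costs at most $Cn(\eta\theta K)^2\le Cna'^2$. The signs then enter only through $\phi$, and $h=0$ gives the null law.

\emph{Step 3: revealing most of the positions.} For each run, let $I$ be the middle half of its next-to-last block. Reveal all points outside the arcs $I$ and $I+r$. Since runs have length at least $3$, the points in $I-r$ and $I+2r$ are revealed. Translate the points of $I-r$, $I$, $I+r$, $I+2r$ into $I$, and call the resulting sets $\mathcal A,\mathcal X,\mathcal Y,\mathcal B$. Since $q\ge4$, these are four independent Poisson processes.

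The graph is determined by the cyclic order of the points together with the place of each $\phi(u)$ among them. It is therefore a function, not depending on $\sigma$, of the revealed points and of the records of the arcs $I$.

Work in units of $1/(2n)$. In each unit interval $[i,i+1]\subset I$, cut at the midpoint of the longest subinterval free of marks. Call the interval between the cuts in $[i,i+1]$ and $[i+1,i+2]$ a \emph{cell}, and let $w$ be one plus the number of marks in $[i,i+2]$. The marks of the cell are at least $1/(2w)$ from its ends. With probability $1-o(1)$ every $w$ is at most $\log n$. Since $a\le Cn^{-1/3}$, Lemma \ref{cell} then applies to every cell.

On this event no mark leaves its cell. The record of $I$ is then a function of the records of its cells and of its two end pieces, and all these records are independent given $\sigma$ and the revealed points. The end pieces can be ignored because $h$ vanishes on them. Each cycle contains at most $n/M$ cells.

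We have $\E w^4\le C$. If $\gamma<t$, then either $w>1/(2t)$ or two marks of the cell are within $t$ of each other. The Markov inequality and the Mecke formula give $\E[w^2;\gamma<t]\le Ct$, and integration gives $\E\iota\le Ca^3$.

\emph{Step 4: the mixture.} Replace $Q_{h_\pm}$ by $\tilde Q_\pm$ in every cell. The expected cost in $\Hel^2$ is at most $Cna^3$. Given the revealed points, the mixture over $\sigma$ is a product over the cycles. For one cycle, let $\mathsf e,\mathsf o,\mathsf c$ be the sums over its cells of $\|e\|_2^2$, $\|o\|_2^2$, $\langle e,o\rangle$. Then $\mathsf c^2\le\mathsf e\mathsf o$. For independent signs $\sigma,\sigma'$, the divergence of this factor from its null law satisfies
\[
1+\chi^2=\E_{\sigma,\sigma'}\prod_{\rm cells}\big(1+\langle e+\sigma o,e+\sigma'o\rangle\big)\le\E_{\sigma,\sigma'}\exp\big(\mathsf e+(\sigma+\sigma')\mathsf c+\sigma\sigma'\mathsf o\big).
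\]
If $\mathsf e,\mathsf o\le1$, the right side is at most $1+C(\mathsf e+\mathsf o^2)$. As $\Hel^2\le2$, the factor has $\Hel^2\le C(\mathsf e+\mathsf o^2)$ in all cases. By Lemma \ref{cell} and Minkowski's inequality,
\[
\E\,\mathsf e\le C(n/M)(a'^2+a^3),\qquad \E\,\mathsf o^2\le C(na^2/M)^2 .
\]
Summing over the cycles, the expected $\Hel^2$ is at most $C(na'^2+na^3+(na^2)^2/M)$. By (\ref{small}) this is at most $Cc_0^2+o(1)$.
\end{proof}

\subsection{Lemmas for the upper bounds}

\begin{Lemma}\label{order}
Let $r\le1/4$. Let $x_1,\dots,x_N\in\T$ have all gaps less than $r$, with no two points at distance $0$ or $r$. Call two points twins if they are joined by an arc containing none of the points $x_k\pm r$.

(a) The graph determines, in polynomial time, the classes of twins and their cyclic order up to reflection.

(b) If the points are i.i.d., then on the event above we may assume that we observe the cyclic order of the $2N$ points $x_i,x_i+r$, after an independent random reflection of the sample.
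\end{Lemma}

\begin{proof}
Let $t_i\in\R/2N\Z$ be the number of points $x_k\pm r$ in $(0,x_i]$. Twins are the points with equal $t_i$. For adjacent $i,j$, the symmetric difference of their closed neighborhoods has size equal to the number of points $x_k\pm r$ on the short arc between them, because $3r<1$. Give the edge $ij$ this length. Since consecutive points are adjacent, the shortest-path distance between any $i$ and $j$ is the distance between $t_i$ and $t_j$ in $\R/2N\Z$. A finite subset of a circle is determined up to isometry by its distances. This proves (a).

Twins have the same closed neighborhood. Permuting the labels uniformly within each class therefore preserves both the graph and the law of the sample. So we may order each class at random, and choose the orientation by a fair coin. The nodes in $(x_i,x_i+r]$ are then the nodes that follow $i$ before its first non-neighbor.
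\end{proof}

The next two lemmas are variants of standard steps in the analysis of chi-squared tests \cite{I87,APS18}.

\begin{Lemma}\label{average}
Partition $\T^m$ into $B^m$ boxes $R_l$ with sides between $c/B$ and $C/B$. Let $w_l\le CB^m$ be probability densities supported within $C/B$ of $R_l$. If $\|h\|_{C^s}\le C$, then, for a constant $C'$,
\[
\|h\|_2^2\le C'B^{-m}\sum_l\Big(\int hw_l\Big)^2+C'B^{-2s}.
\]
\end{Lemma}

\begin{proof}
Let $\Pi h=\int hw_l$ on $R_l$. Jensen's inequality gives
\[
\|h-\Pi h\|_2^2\le CB^m\int_{|z|\le C/B}\|h-h(\cdot+z)\|_2^2\,dz .
\]
By Jackson's theorem, the Fourier modes of $h$ of frequency above $D$ have total $L^2$ norm at most $CD^{-s}$. Hence $\|h-h(\cdot+z)\|_2\le C|z|D\|h\|_2+CD^{-s}$ for all $D>0$. Taking $D$ to be a small multiple of $B$ gives $\|h-\Pi h\|_2\le\frac12\|h\|_2+CB^{-s}$, and the lemma follows.
\end{proof}

\begin{Lemma}\label{cross}
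Let $W,W'$ be i.i.d.\ vectors, and let $\zeta$ be a deterministic vector with $\|\Sigma(W-\zeta)\|_F\le\tau^2$. For $\lambda\ge1$, the event $\langle W,W'\rangle\ge\lambda\tau^2$ has probability at most $15/\lambda$ if $\zeta=0$, and at least $1-15/\lambda$ if $|\zeta|^2\ge2\lambda\tau^2$.
\end{Lemma}

\begin{proof}
With $Z=W-\zeta$ and $Z'=W'-\zeta$, we have $\E\langle Z,Z'\rangle^2=\|\Sigma(Z)\|_F^2\le\tau^4$ and $\E\langle\zeta,Z\rangle^2\le|\zeta|^2\tau^2$. Thus $\E(\langle W,W'\rangle-|\zeta|^2)^2\le6|\zeta|^2\tau^2+3\tau^4$. Apply Markov's inequality.
\end{proof}

The vector $\zeta$ need not be the mean of $W$. Also, $\Sigma(Z_1+\dots+Z_k)\preceq k\sum_i\Sigma(Z_i)$, so a bounded number of error terms may be estimated separately.

We next consider \emph{ideal walks} on $\R$. In these, step $t$ uses a fresh Poisson process of intensity $\nu f$, with $f\in\mathcal F_1$. All walkers share this process and use independent coins. The starts are independent of the processes and the coins. Write $\xi_t=x_t-x_{t-1}-r$, and let $\mathcal H_t$ be the history of all walkers up to time $t$. As for the random average process \cite{FF98}, the variance of an average over walkers is controlled by the time that two walkers spend close together.

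\begin{Lemma}\label{walk}
Let $1\le T\le n$.

(a) $\P(n|\xi_t|>y\mid\mathcal H_{t-1})\le e^{-cy}$ and $|\E[\xi_t\mid\mathcal H_{t-1}]|\le Cn^{-3/2}$. For each $k\ge1$,
\[
\E\Big[\max_{t\le T}|x_t-x_0-tr|^k\ \Big|\ \mathcal H_0\Big]\le C_k(\sqrt T/n)^k .
\]

(b) If two walkers have independent starts with densities at most $CK$, then
\[
\sum_{t\le T}\E\big|\mathrm{Cov}(\xi_t,\xi_t'\mid\mathcal H_{t-1})\big|\le CTK/n^3 .
\]
\end{Lemma}

\begin{proof}
(a) Let $F(x)=\int_0^xf$ and $z=x_{t-1}+r$. Given the past, $\Lambda=\nu(F(z+\xi_t)-F(z))$ has density $\frac12e^{-|y|}$. Since $f\ge b$ and $f$ is $\frac12$-H\"older,
\[
|\xi_t|\le\frac{|\Lambda|}{b\nu},\qquad \xi_t=\frac{\Lambda}{\nu f(z)}+O\big((|\Lambda|/\nu)^{3/2}\big).
\]
This gives the first two claims. The third follows from Burkholder's inequality, because the total drift is at most $CTn^{-3/2}\le C\sqrt T/n$.

(b) Let $D_t=n(x_t-x_t')$. Replace each of $\xi_t,\xi_t'$ by zero when its absolute value is at least $|D_{t-1}|/(2n)$. The truncated steps depend on disjoint parts of the Poisson process, so they are conditionally independent. By (a), for some constant $c_1>0$,
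\begin{equation}\label{cov}
|\mathrm{Cov}(\xi_t,\xi_t'\mid\mathcal H_{t-1})|\le Cn^{-2}e^{-c_1|D_{t-1}|}.
\end{equation}
Given everything except the first walker's coin, $\xi_t$ takes two values that differ by the length of the Poisson gap around $z$. With probability at least $\frac12$, therefore, $|\xi_t-\xi_t'|$ is at least half this length. Together with the tail bound in (a), this gives
\[
\P(c\le|D_t-D_{t-1}|\le C\mid\mathcal H_{t-1})\ge c .
\]
Let $\Psi$ be the convex function with $\Psi''(y)=e^{-c_1|y|}$ and $\Psi(D_0)=\Psi'(D_0)=0$. Then
\[
\E[\Psi(D_t)-\Psi(D_{t-1})\mid\mathcal H_{t-1}]\ge ce^{-c_1|D_{t-1}|}-Cn^{-1/2}|\Psi'(D_{t-1})| .
\]
Put $R=\max_{t\le T}|D_t-D_0|$ and $\psi(y,R)=\int_{y-R}^{y+R}e^{-c_1|u|}du$. We have $|\Psi'(D_t)|\le\psi(D_0,R)$ and $\Psi(D_t)\le R\psi(D_0,R)$. Summing over $t$ and using $Tn^{-1/2}\le\sqrt T$, we get
\[
\sum_{t\le T}\E e^{-c_1|D_{t-1}|}\le C\,\E\big[(R+\sqrt T)\psi(D_0,R)\big].
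\]
By (a), $\P(R>y\mid\mathcal H_0)\le CT^2/y^4$. The integrand increases with $R$, so we may replace $R$ by a variable $R_*$ that is independent of $D_0$ and has $\E R_*^2\le CT$. Now $D_0$ has density at most $CK/n$, and $\int\psi(y,R_*)dy=4R_*/c_1$. The right side is thus at most $CTK/n$. Combine this with (\ref{cov}).
\end{proof}

\subsection{Proof of Theorem \ref{circle}}

All estimates are uniform in $f\in\mathcal F_1$ and in $r$. The probability of a gap of length at least $r$ is at most $n(1-br)^{n-1}=o(1)$. By Lemma \ref{order} and the reflection invariance of (\ref{hyp}), we may assume that the order is observed. Up to a further error $o(1)$, the $14$ groups are independent Poisson processes of intensity $\nu f$. There are $O(\log n)$ values of $K$. Since $s>1/2$, each satisfies
\begin{equation}\label{room}
K^{3/2}\le n^{1-c},\qquad K^{2s+1/2}\le n .
\end{equation}

\emph{Step 1: bins and return times.} By Chernoff bounds, with probability $1-o(1)$ every bin, for every $K$, has $f$-mass between $1/(2B)$ and $2/B$. Let $S_l$ be $I_l$ enlarged by $1/B$ on each side. Choose $C_0$ so that $|S_l|<1/K$, and then $C_1$ so that points at distance at most $2/K$ are within $C_1$ bins of each other.

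We use the following coupling. Suppose that a walk starts in $I_l$, and that the arcs $S_l+tr$ belonging to the steps $t$ made on one track are disjoint in $\T$. For step $t$, use the track inside $S_l+tr$ and a fresh auxiliary Poisson process outside it. This defines ideal walks for all the walkers from $I_l$. They coincide with the real walks as long as
\begin{equation}\label{stay}
|x_t-x_0-tr|\le1/B .
\end{equation}
By Lemma \ref{walk}(a) with a large $k$, and by (\ref{room}), an ideal walk of at most $2K$ steps violates (\ref{stay}) with probability $O(n^{-3})$.

Let $q_*$ be the least $j\ge1$ with $\|jr\|_\T<1/K$. Dirichlet's theorem gives $q_*\le K$. The coupling applies to the first $q_*$ steps of the pilot walk, and under (\ref{stay}) that walk is within $2/K$ of its start at time $q_*$. Hence $q\le q_*$. With probability $1-o(1)$ we therefore have, for every $K$,
\begin{equation}\label{adm}
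q\le K,\qquad |\beta|\le C/K,\qquad \|jr\|_\T\ge1/K\quad(0<j<q).
\end{equation}
From now on we condition on knots and pilot walks with these properties. We take $K_0$ large enough that all arcs of length $C/K$ below are shorter than $1/2$.

\emph{Step 2: the statistics of one kit.} Fix $K$. Up to an event of probability $O(n^{-1})$, the starts in $I_l$ are i.i.d.\ with density proportional to $f$ on $I_l$, independently across bins. This density is at most $CK$, and $J=\Theta(n/K)$. By (\ref{adm}), the coupling applies on each of the two tracks. Let $\mathcal E$ be the event that all ideal walks of the kit satisfy (\ref{stay}).

Write $U(\Phi),V(\Phi)$ for the vectors (\ref{UV}) computed from the ideal walks, with a function $\Phi$ in place of $\hat F$. With probability $1-O(n^{-1})$, the vectors $U,V$ are equal to
\[
\tilde U=U(F)+I[\mathcal E]\,U(\hat F-F),\qquad \tilde V=V(F)+I[\mathcal E]\,V(\hat F-F).
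\]
For independent starts $x,x'$ in $I_l$, let $w_l(y)=\frac B2\P(y\text{ lies between }x\text{ and }x')$. Then $w_l\le B$ and $c\le\int w_l\le C$. Let $w_l'$ be the density of $x+\beta\Theta$, where $\Theta$ is independent and uniform on $[0,1]$. Put
\[
u_l=\int(f-\bar f)w_l,\qquad v_l=\int\bar fw_l' .
\]
We claim that
\begin{align}
\|\Sigma(\tilde U-u)\|_F&\le CK^{3/2}/n+CK^2(Kq)^{3/2}/n^3,\label{bU}\\
\|\Sigma(\tilde V-\beta v)\|_F&\le C\beta^2K^{3/2}/n+C(Kq)^{3/2}/n^3,\label{bV}\\
\E\Big(B^{-1}\sum_l(\tilde V_l-\beta v_l)\Big)^2&\le C\beta^2/n+Cq^2/n^3.\label{bM}
\end{align}

Call bins $l,l'$ \emph{linked} if $S_{l'}$ is within $C/K$ of $S_l+tr$ for some $|t|\le2q$. Each bin is linked to at most $Cq$ bins. So if $\E Z_l^2\le\tau$ for all $l$, and $\E Z_lZ_{l'}=0$ for unlinked bins, then
\begin{equation}\label{sparse}
\|\Sigma(Z)\|_F\le C\sqrt{Kq}\,\tau,\qquad \E\Big(B^{-1}\sum_lZ_l\Big)^2\le Cq\tau/K .
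\end{equation}
Let $\bar\xi_t=\xi_t-\E[\xi_t\mid\mathcal H_{t-1}]$. By Lemma \ref{walk}(a) and the $\frac12$-H\"older continuity of $f$, for $j<2q$,
\begin{equation}\label{expand}
F(x_j)=F(x_0+jr)+f(x_0+jr)\sum_{t\le j}\bar\xi_t+E_j,\qquad \E E_j^2\le Cq^2/n^3 .
\end{equation}
We treat the three terms of (\ref{expand}), and then the ruler.

\emph{(i) The starts.} The first term contributes
\[
\frac BJ\sum_{\rm pairs}\int_{x^-}^{x^+}(f-\bar f)\quad\text{to }U_l(F),\qquad \frac1J\sum_i\int_{x_0^i}^{x_0^i+\beta}\bar f\quad\text{to }V_l(F),
\]
where $x^-<x^+$ are the starts of a pair. The means are $u_l$ and $\beta v_l$. The variances are at most $CK/n$ and $C\beta^2K/n$, and different bins are independent. These errors are bounded by the first terms on the right of (\ref{bU})--(\ref{bM}).

\emph{(ii) The walks.} The second term contributes, to $V_l(F)$ and to $U_l(F)/B$, sums of the form $J^{-1}\sum_i\sum_{t<2q}c_{it}\bar\xi^i_t$. The coefficients are bounded and depend only on the starts. By the orthogonality of martingale increments and Lemma \ref{walk}, such a sum has second moment at most
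\[
CJ^{-2}\big(Jq/n^2+J^2qK/n^3\big)\le CqK/n^3 .
\]
These sums are centered, and they are independent for unlinked bins. By (\ref{sparse}), they are bounded by the second terms on the right of (\ref{bU})--(\ref{bM}).

\emph{(iii) The remainder.} The third term contributes, to $V_l(F)$ and to $U_l(F)/B$, errors with second moment at most $Cq^2/n^3$. Use $\|\Sigma(Z)\|_F\le\E|Z|^2$ and $Kq^2\le(Kq)^{3/2}$. These errors are again bounded by the second terms.

\emph{(iv) The ruler.} Given the walks, each of $U_l(\hat F-F)$ and $V_l(\hat F-F)$ has the form $\int\omega_l\,d(\hat F-F)$. These variables are centered, with covariances $\nu^{-1}\int\omega_l\omega_{l'}f$.

For $U$, grouping the walkers in their pairs shows that, on $\mathcal E$,
\[
|\omega_l|\le B\Big(1_{S_l}+\frac1q\sum_{j<q}1_{S_l+jr}\Big).
\]
Thus $\int|\omega_l|\le C$ and $\sum_l|\omega_l|\le CK$. The absolute row sums of the covariance matrix are at most $CK/n$, so its Frobenius norm is at most $CK^{3/2}/n$.

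For $V$ we have $|\omega_l|\le(Jq)^{-1}\sum_{i,j}1_{\Gamma_{ij}}$, where $\Gamma_{ij}$ is the interval between $x^i_j$ and $x^i_{j+q}-p$. On $\mathcal E$ it lies within $C/K$ of $I_l+jr$. So unlinked bins are uncorrelated, and by (\ref{adm}) each point of $\T$ is covered for at most $C$ values of $j$. Moreover $\Gamma_{ij}\subset x^i_0+jr+[-R_i,R_i]$, where
\[
R_i=|\beta|+\max_{t<2q}|x^i_t-x^i_0-tr|,\qquad \E R_i^2\le C\varsigma,\qquad \E R_i\le Cn\varsigma,\qquad \varsigma=\beta^2+q/n^2 .
\]
For $i\ne i'$,
\[
|\Gamma_{ij}\cap\Gamma_{i'j}|\le2R_i\,I[|x_0^i-x_0^{i'}|\le2R_i]+2R_{i'}\,I[|x_0^i-x_0^{i'}|\le2R_{i'}].
\]
The start $x_0^{i'}$ is independent of walk $i$, so the right side has mean at most $CK\varsigma$. The second moment of the ruler error in $\tilde V_l$ is therefore at most
\[
\frac{C}{nJ^2q}(J^2K+Jn)\varsigma\le\frac{C\beta^2K}{nq}+\frac{CK}{n^3}.
\]
By (\ref{sparse}), this also satisfies (\ref{bV}) and (\ref{bM}). The claim is proved.

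\emph{Step 3: the choice of $K$.} Let $\bar v=B^{-1}\sum_lv_l\in[b,L+1]$. Since $q\le K$, we have $t_K\ge K^sqn^{-3/2}$. By (\ref{bM}) and Markov's inequality, the probability that
\[
|\hat\beta-\beta\bar v|\le\tfrac12(t_K+b|\beta|)
\]
fails for some $K$ is at most $\sum_KC(K^{-2s}+n^{-1})$. This is less than $\alpha/8$ when $K_0$ and $n$ are large. Condition on a first kit for which the inequality holds for all $K$. Then
\begin{equation}\label{usable}
K\text{ usable}\ \Longrightarrow\ ct_K\le c|\hat\beta|\le|\beta|\le C|\hat\beta|,\qquad\quad |\beta|\ge3t_K/b\ \Longrightarrow\ K\text{ usable}.
\end{equation}

Write $\rho=\rho_{n,1}(r)$, and suppose that $K\le c_2\rho^{-1/s}$ with $c_2<1$. Then $q^{-s}>\rho\ge\kappa_n(r)$, so the second entry in (\ref{kappa}) must be at most $\rho$. That is,
\[
n^3q^{-3/2}\beta^2\ge\rho^{-(2s+1/2)/s}\ge(K/c_2)^{2s+1/2}.
\]
Hence $|\beta|\ge c_2^{-s-1/4}t_K$, and $K$ is usable if $c_2$ is small enough. Recall that $\rho^{-1/s}\le n^{2/(4s+1)}$. So if $c_2\rho^{-1/s}\ge2K_0$, the selected $K$ exists and satisfies $K^{-s}\le C\rho$. Otherwise $\rho\ge c$, the alternative $H_1(C\rho)$ is empty for large $C$, and only the Type I error matters.

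\emph{Step 4: the errors of the test.} For the selected $K$, let $\zeta$ be the vector with entries $u_l$ and $\beta(v_l-\bar v)/\hat\beta$. Replace $U,V$ by $\tilde U,\tilde V$ in the last two kits, at a cost $o(1)$. Centering is an orthogonal projection, and $K^2\le C/\beta^2$. Hence (\ref{bU}), (\ref{bV}), (\ref{usable}) and (\ref{room}) give
\[
\|\Sigma(W-\zeta)\|_F\le\frac{CK^{3/2}}n+\frac{C(Kq)^{3/2}}{n^3\beta^2}\le CBK^{-2s}.
\]
Under $H_0$ we have $\zeta=0$. In general, Lemma \ref{average}, applied to $f-\bar f$ and to $\bar f-\bar v$, gives
\[
\|f-1\|_2\le\|f-\bar v\|_2\le\|f-\bar f\|_2+\|\bar f-\bar v\|_2\le CB^{-1/2}|\zeta|+CK^{-s}.
\]
By Lemma \ref{cross}, for large $C_2$ the conditional Type I error is at most $\alpha/8$. So is the conditional Type II error when $\|f-1\|_2\ge CK^{-s}$. The total risk against $H_1(C\rho)$ is at most $\alpha/2+o(1)$. The running time is polynomial by Lemma \ref{order} and the description in Section \ref{test}. \qed

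\subsection{Proof of Theorem \ref{torus}}

Constants may now depend on $r$. By Theorem \ref{lower}, only the upper bound is needed. For rational $r$ it is trivial, because $\kappa_n(r)\ge c$. Let $r$ be irrational. We run a bounded number of tests and reject if any of them rejects. A test that cannot be carried out accepts.

\emph{Step 1: reduction to nearly uniform densities.} Let $\square_x$ be the ball of radius $r$ about $x$. No Fourier coefficient of $1_{\square_0}$ vanishes, since $\sin(2\pi kr)\ne0$ for integers $k\ne0$. So $f*1_{\square_0}=(2r)^m$ only when $f=1$. Fix a small $\tau\in(0,1/2)$. The class $\mathcal F_m$ is compact in the supremum norm, so $\|f*1_{\square_0}-(2r)^m\|_\infty$ is bounded away from zero when $\|f-1\|_\infty\ge\tau$.

Reject if some degree differs from $(2r)^mn$ by more than $n^{3/4}$. By Hoeffding's inequality, equicontinuity and $f\ge b$, this test has risk $o(1)$ against these densities. From now on we assume that $\|f-1\|_\infty\le\tau$.

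\emph{Step 2: coarse positions.} Call the first $\lfloor n/2\rfloor$ nodes \emph{landmarks} and the others \emph{probes}. For $x\in\T^m$, let $N(x)$ be the set of landmarks in $\square_x$. Put
\[
\hat d(x,y)=\frac{|N(x)\triangle N(y)|}{\lfloor n/2\rfloor},\qquad d_*(x,y)=|\square_x\triangle\square_y|=2(2r)^m-2\prod_k\big(2r-\|x_k-y_k\|_\T\big)_+ .
\]
By the Vapnik--Chervonenkis inequalities, with probability $1-o(1)$ we have $|\hat d-d_*|\le2\tau$ everywhere, and every box of volume $v\ge C(\log n)/n$ contains between $nv/8$ and $2nv$ landmarks. Condition on such landmarks. The positions and labels constructed below depend only on $N(x)$ and on the graph of the landmarks, so they can be computed for every probe.

The metric $d_*$ induces the usual topology, and $d_*(x,y)\sim2(2r)^{m-1}\|x-y\|_1$ as $y\to x$. Its isometries therefore preserve $\ell_1$ lengths and lift to isometries of $(\R^m,\ell_1)$. By the Mazur--Ulam theorem, they are compositions of translations and signed permutations of the coordinates.

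Assign points of a fixed fine grid to the landmarks so that their $d_*$-distances match $\hat d$ within $3\tau$. Such an assignment exists, since the rounded true positions give one. For any $x$, let $\hat x$ be the point assigned to a landmark that is nearest to $x$ in $\hat d$. The map $x\mapsto\hat x$ changes $d_*$-distances by at most $15\tau$. On a compact metric space, any sequence of self-maps whose distortion tends to zero has a subsequence converging uniformly to an isometry. So for small $\tau$ our map is uniformly within $r/100$ of an isometry. This isometry depends only on the landmarks and preserves (\ref{hyp}). We may thus assume that $d(\hat x,x)\le r/100$ for all $x$.

\emph{Step 3: labels for each coordinate.} Let $\delta=C(\log n)/n$, with $C$ so large that the counting bound applies to boxes with one side $\delta$ and the other sides $r/100$. Fix $k\le m$, and let $e_k$ be the $k$th unit vector. For $d(\hat x,\hat y)\le r/4$, let $D(x,y)$ count the landmarks $z\in N(x)\triangle N(y)$ with $d(\hat z,\hat x+re_k)\le r/2$.

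A landmark satisfying the last inequality is within $r$ of both $x$ and $y$ in every coordinate other than $k$. It is therefore counted exactly when $z_k-r$ lies between $x_k$ and $y_k$. In particular, all such $z$ whose other coordinates are within $r/4$ of those of $x$ are counted. Call $x,y$ \emph{aligned} if $d(\hat x,\hat y)\le r/4$ and $D(x,y)\le2n\delta$. By the counting bound, aligned points satisfy $\|x_k-y_k\|_\T\le C\delta$, and points with $d(x,y)\le r/5$ and $\|x_k-y_k\|_\T\le\delta$ are aligned.

Let $\mathcal L$ be the set of landmarks whose coarse coordinates other than $k$ are within $r/4$ of $0$. Moving the other coordinates in steps of $r/10$ shows that every $x$ is joined to $\mathcal L$ by a chain of at most $C$ landmarks in which successive terms are aligned. Let $\pi(x)\in\mathcal L$ be the end of the first such chain. Then $\|\pi(x)_k-x_k\|_\T\le C\delta$.

The graph induced on $\mathcal L$ is the circle graph of the $k$th coordinates, and every arc of length $v\ge\delta$ contains $\Theta(nv)$ of these coordinates. Lemma \ref{order}(a) orders $\mathcal L$ up to reflection and twins, and twins have $k$th coordinates within $\delta$ of each other. Given $B$ with $B\delta\to0$, cut $\mathcal L$ into $B$ consecutive groups whose sizes differ by at most one. Let the label $c_k(x)$ be the index of the group containing $\pi(x)$. There is then a partition of $\T$ into $B$ arcs of length $\Theta(1/B)$ such that $x_k$ is always within $C\delta$ of the arc with index $c_k(x)$.

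\emph{Step 4: dependence between coordinates.} Let $f_1,\dots,f_m$ be the marginals of $f$, and let $f^\otimes$ be their product. Take $B=\lceil n^{2/(4s+m)}\rceil$. Let $P$ be the law of the label vector of a probe, and let $P^\otimes$ be the product of its marginals. We can sample from $P^\otimes$ by using $m$ different probes. If $R_l$ is the product of the arcs belonging to the label vector $l$, then
\[
B^m\big(P(l)-P^\otimes(l)\big)=\zeta_l+O(B\delta),\qquad \zeta_l=B^m\int_{R_l}(f-f^\otimes).
\]
Draw Poisson samples of mean size $\nu'=n/(10m)$ from $P$ and $P^\otimes$, with counts $N_l$ and $N_l'$. Put $W_l=B^m(N_l-N_l')/\nu'$. With probability $1-o(1)$ there are enough probes for two independent copies of $W$. The entries of $W$ are independent with variances at most $CB^m/n$, so
\[
\|\Sigma(W-\zeta)\|_F\le CB^{3m/2}/n+CB^{m+2}\delta^2\le CB^{m-2s}.
\]
Here we used $B^{1+s}\delta\to0$, which holds because $2+2s<4s+m$. Under $H_0$ we have $\zeta=0$. By Lemmas \ref{average} and \ref{cross}, there is a test with risk at most $\alpha/4$ against $\|f-f^\otimes\|_2\ge Cn^{-2s/(4s+m)}$.

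\emph{Step 5: the marginals.} Now take $B$ to be a constant so large that all arcs have length at most $r/2$. Fix $k$ and the labels in the other coordinates, and let $Q\subset\T^{m-1}$ be the corresponding box. With probability $1-o(1)$, at least $n_1=\lfloor cn\rfloor$ probes have these labels. Keep the first $n_1$ of them. They induce the circle graph of their $k$th coordinates. These coordinates are i.i.d.\ with density $(1+O(\delta))f_Q$, where $f_Q(t)$ is proportional to $\int_Qf(t,x')dx'$.

Replacing this density by $f_Q$ costs $O(\sqrt n\,\delta)=o(1)$ in total variation. We have $f_Q\ge1/3$ and $\|f_Q-1\|_{C^s}\le C$, and $f_Q=1$ under $H_0$. Apply Theorem \ref{circle}, with risk $\alpha/(4mB^{m-1})$, to each of the $mB^{m-1}$ choices of $(k,Q)$. The marginal $f_k$ is a convex combination of the $f_Q$, and $\rho_{n_1,1}(r)\le C\rho_{n,m}(r)$. So these tests detect $\max_k\|f_k-1\|_2\ge C\rho_{n,m}(r)$.

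Finally, $\|f-1\|_2\le\|f-f^\otimes\|_2+C\max_k\|f_k-1\|_2$. The combined test therefore has risk at most $\alpha/2+o(1)$ against $H_1(C\rho_{n,m}(r))$. \qed

\subsection{Proof of Corollary \ref{cor}}

By Theorems \ref{circle} and \ref{torus}, it suffices to study $\kappa_n(r)$. If $r=p/q$, then $\kappa_n(r)\ge q^{-s}$. If $r$ is irrational, the fractions with $q\le Q$ stay at a positive distance from $r$. Hence $\limsup\kappa_n(r)\le Q^{-s}$ for every $Q$.

Let $\lambda\ge1$, and substitute $q^{-\lambda}$ for $|r-p/q|$ in (\ref{kappa}). The first entry then decreases in $q$, the second increases, and they agree at $q=n^{3/(2s+2\lambda)}$. If $\lambda>\mu(r)$, then $|r-p/q|\ge cq^{-\lambda}$ for all fractions, so
\[
\kappa_n(r)\le Cn^{-3s/(2s+2\lambda)},
\]
with $C$ depending on $r$ and $\lambda$. If $\lambda<\mu(r)$, infinitely many fractions satisfy $|r-p/q|\le q^{-\lambda}$. Each of them gives $\kappa_n(r)\ge q^{-s}$ for all $n\le q^{(2s+2\lambda)/3}$. These two bounds give the lower limit and the last assertion.

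If $\mu(r)=2$, the continued fraction convergents of $r$ satisfy $|r-p_k/q_k|\le q_k^{-2}$ and $q_{k+1}=q_k^{1+o(1)}$. The first convergent with $q_k\ge n^{3/(2s+4)}$ gives $\kappa_n(r)\ge n^{-3s/(2s+4)-o(1)}$. Hence the limit exists. \qed

\begin{thebibliography}{99}

\bibitem{AAM17} Adamaszek, M., Adams, H. and Motta, F. (2017). Random cyclic dynamical systems. \textit{Advances in Applied Mathematics}, 83, 1--23.

\bibitem{AS21} Angel, O. and Spinka, Y. (2019). Geometric random graphs on circles. arXiv:1912.06770.

\bibitem{ACPV21} Arias-Castro, E., Channarond, A., Pelletier, B. and Verzelen, N. (2018). On the estimation of latent distances using graph distances. arXiv:1804.10611.

\bibitem{APS18} Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \textit{Journal of Nonparametric Statistics}, 30, 448--471.

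\bibitem{BB24} Bangachev, K. and Bresler, G. (2024). Detection of $L_\infty$ geometry in random geometric graphs: suboptimality of triangles and cluster expansion. \textit{Proceedings of Machine Learning Research}, 247.

\bibitem{BJ11} Bonato, A. and Janssen, J. (2011). Infinite random geometric graphs. \textit{Annals of Combinatorics}, 15, 597--617.

\bibitem{BDER16} Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. (2016). Testing for high-dimensional geometry in random graphs. \textit{Random Structures \& Algorithms}, 49, 503--532.

\bibitem{DDHM21} Dani, V., D\'iaz, J., Hayes, T. P. and Moore, C. (2021). Reconstruction of random geometric graphs: breaking the $\Omega(r)$ distortion barrier. arXiv:2107.14323.

\bibitem{DMM20} D\'iaz, J., McDiarmid, C. and Mitsche, D. (2018). Learning random points from geometric graphs or orderings. arXiv:1809.09879.

\bibitem{DMSWX26} Du, H., Mao, C., Sun, N., Wu, Y. and Xu, J. (2026). Sharp detection thresholds for random geometric graphs with polynomial average degrees. arXiv:2610.08517.

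\bibitem{DC23} Duchemin, Q. and De Castro, Y. (2023). Random geometric graph: some recent developments and perspectives. \textit{High Dimensional Probability IX}, Birkh\"auser.

\bibitem{ENS20} Ebner, B., Nestmann, F. and Schulte, M. (2018). Testing multivariate uniformity based on random geometric graphs. arXiv:1812.08638.

\bibitem{FF98} Ferrari, P. A. and Fontes, L. R. G. (1998). Fluctuations of a surface submitted to a random average process. \textit{Electronic Journal of Probability}, 3, paper 6.

\bibitem{H79} Herman, M. R. (1979). Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations. \textit{Publications Math\'ematiques de l'IH\'ES}, 49, 5--233.

\bibitem{HRP08} Higham, D. J., Ra\v{s}ajski, M. and Pr\v{z}ulj, N. (2008). Fitting a geometric graph to a protein--protein interaction network. \textit{Bioinformatics}, 24, 1093--1099.

\bibitem{I87} Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \textit{Theory of Probability and its Applications}, 31, 333--337.

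\bibitem{JR04} Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. \textit{Annals of Statistics}, 32, 1781--1804.

\bibitem{PBGKL23} Paolino, R., Bojchevski, A., G\"unnemann, S., Kutyniok, G. and Levie, R. (2023). Unveiling the sampling density in non-uniform geometric graphs. \textit{ICLR 2023}.

\bibitem{Y25} Yuan, M. (2025). Hypothesis testing for the uniformity of random geometric graph. arXiv preprint, October 2025.

\end{thebibliography}
\end{document}
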